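\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}

\newtheorem{property}{Property}
\newtheorem{ppst}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Optimality and Complexity of Iterative Alternating Optimization for Multi-User DNN Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative edge intelligence, several user equipments (UEs) offload parts of their deep neural networks (DNNs) to one edge server and share its computational resource. Tang \textit{et al.} proposed the Iterative Alternating Optimization (IAO) algorithm to minimize the largest latency in such a system. Their main result concerns $n$ UEs, at most $k$ layers per DNN and $\beta$ resource units, and assumes that extra resource never slows a task down. It says that IAO reaches an optimal solution from any initial allocation after at most $\beta$ transfers, and in $O(nk\beta)$ time if a latency evaluation takes constant time. We give a short, self-contained proof of this result, valid however ties are broken. We regard the resource units as tokens on a table of latencies. The output is optimal because $\beta$ tokens cannot cover $\beta+1$ cells, and the algorithm stops because no token moves twice. The same count shows that the variant of IAO which divides its stepsize by an integer $p\ge2$ makes at most $n(p-1)$ transfers per stepsize.
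\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{obile} devices often lack the computing power to run a deep neural network (DNN) in real time. DNN partitioning~\cite{neurosurgeon} lets a user equipment (UE) execute the first layers itself and leave the others to a server. When many UEs share one edge server, their partition points have to be chosen together with their shares of the server.

Tang, Chen, Zeng, Yu and Chen~\cite{tang} cast this choice as a min-max integer program. Their Iterative Alternating Optimization (IAO) algorithm repeatedly transfers one resource unit to a slowest UE. Their main result~\cite[Theorems~1 and~2]{tang} is that IAO ends at an optimal solution within $\beta$ iterations, where $\beta$ is the number of units. They prove optimality by contradiction, and they bound the iterations by following the Manhattan distance to an optimal solution.

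Two other lines of work are close to this result.

1) Discrete allocation and selection. Min-max allocation under one budget constraint was studied by Jacobsen~\cite{jacobsen}, Porteus and Yormark~\cite{porteus} and Zeitlin~\cite{zeitlin}; see also~\cite{ibaraki}. Galil and Megiddo~\cite{galil} and Frederickson and Johnson~\cite{frederickson} solve allocation problems by selection from sorted lists. The same view is standard in apportionment~\cite{cheng,reitzig}, where the stopping rule of IAO corresponds to the min-max inequality for divisor methods~\cite{balinski}.

2) Descent by unit exchanges. Shioura~\cite{shioura} determines the exact number of steepest descent steps for M-convex functions; see also~\cite[Theorem~3.2]{oki}. This general theorem can be applied to IAO through an auxiliary objective.

\emph{Our aim is to prove the whole guarantee for IAO by counting, with no distance to an optimal solution and no convexity theory.}

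We borrow two ideas. The table of sorted values comes from the first line of work, and we claim no novelty for it or for the optimality criterion it expresses. The remark that a slowest UE loses no resource later on occurs in~\cite[Appendix~C]{tang}, as one step of the distance argument. Our point is that the table makes this irreversibility evident, and that it bounds the number of iterations on its own. No cited result is used in our proofs.

The paper contributes the following.

\textbf{A short proof of the main result}. We read an iteration of IAO as the move of one token. Optimality then follows from the pigeonhole principle, and the complexity bound from the fact that each token moves at most once. We assume nothing beyond the model of~\cite{tang}, and we allow any initial allocation and any tie-breaking.

\textbf{Consequences of the same count}. We recover the distance formula of~\cite{tang}, with the distance measured to the output, and show that it can fail for other optimal solutions. We also recover the $O(nk\beta)$ bound for the decremental-stepsize variant, together with a bound that is logarithmic in $\beta$ for a fixed decremental factor.

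Section~\ref{sec:model} recalls the model and Section~\ref{sec:solve} gives the proof. Section~\ref{sec:compare} compares it with the other arguments, and Section~\ref{sec:conclusion} concludes. The appendices prove the two consequences and are not needed for the main result.

\section{System Model and Problem Formulation}\label{sec:model}

We work in the model of~\cite{tang}. A set $\mathcal N$ of $n$ UEs shares an edge server that has $\beta\ge1$ indivisible resource units. The notation is collected in Tab.~\ref{tab:notation}.

\begin{table}[t]
\caption{Main notations}\label{tab:notation}
\centering
\begin{tabular}{ll}
\toprule
$n$, $\beta$ & numbers of UEs and of resource units\\
$k_i$, $k$ & layer count of UE $i$, and $k=\max_i k_i$\\
$s_i$, $f_i$ & partition point and resource share of UE $i$\\
$T_i(s,f)$ & latency of UE $i$ with partition point $s$ and $f$ units\\
$g_i(f)$ & least latency of UE $i$ with $f$ units\\
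$L(F)$ & $\max_i g_i(f_i)$\\
$\tau$, $p$ & stepsize and decremental factor\\
\bottomrule
\end{tabular}
\end{table}

\subsection{DNN Partitioning}

The DNN of UE $i$ is a chain of $k_i\ge1$ logical layers. With partition point $s\in\{0,\dots,k_i\}$, the first $s$ layers run on the UE and the rest on the server. If the UE holds $f\ge1$ units, every partition point is \emph{admissible}. If $f=0$, only $s=k_i$ is admissible.

\subsection{DNN Execution Latency Model}

Local execution takes time $T_i(k_i,f)=X_{i,k_i}/C_i^D$. For $s<k_i$ and $f\ge1$, the latency is
\begin{equation}\label{eq:latency}
T_i(s,f)=\frac{X_{i,s}}{C_i^D}+\frac{M_{i,s}}{B_i^{ul}}
+\frac{Y_{i,s}}{\gamma(f)C_{min}}+\frac{M_{i,k_i}}{B_i^{dl}}.
\end{equation}
The four terms account for local computation, upload, computation on the server and download. The workloads $X_{i,s},Y_{i,s}$ and data sizes $M_{i,s}$ are non-negative. The speeds $C_i^D,C_{min}$ and bandwidths $B_i^{ul},B_i^{dl}$ are positive. The compensation function $\gamma$ is positive and non-decreasing on $\{1,\dots,\beta\}$. As in~\cite{tang}, one evaluation of $T_i$ is charged constant time.

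\subsection{Problem Formulation}

An \emph{allocation} is a vector $F=(f_1,\dots,f_n)$ of non-negative integers with sum $\beta$. The problem is
\[
\mathbf P:\quad \min_{S,F}\ U(S,F),\qquad
U(S,F)\triangleq\max_{i\in\mathcal N}T_i(s_i,f_i),
\]
where $F$ is an allocation, $S=(s_1,\dots,s_n)$, and each $s_i$ is admissible for $f_i$.

\section{Solving P: IAO as Token Moving}\label{sec:solve}

We first arrange the latencies in a table and describe how IAO acts on it. Optimality and complexity are then read off from this description.

\subsection{Structural Properties of \textbf{P}}

Let $g_i(f)$ be the minimum of $T_i(s,f)$ over the admissible $s$, and let $L(F)\triangleq\max_i g_i(f_i)$. Then $U(S,F)\ge L(F)$, with equality when every UE takes a best partition point.

\begin{property}\label{prop:monotone}
Each $g_i$ is non-increasing. A value $g_i(f)$ and a partition point attaining it can be found in $O(k)$ time.
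\end{property}

\begin{proof}
When $f$ grows, an admissible $s$ stays admissible and $T_i(s,f)$ does not grow. There are at most $k+1$ points $s$ to try.
\end{proof}

Form a table with one row per UE, in which cell $(i,h)$ has value $g_i(h)$ for $0\le h\le\beta$. We represent an allocation $F$ by $\beta$ \emph{tokens}: those of UE $i$ cover the first $f_i$ cells of row $i$, so that its first uncovered cell is $(i,f_i)$. Fig.~\ref{fig:tokens} gives an example. The table serves only the analysis and is never built.

\begin{figure}[t]
\centering\small
\setlength{\arraycolsep}{2.5pt}
\renewcommand{\arraystretch}{1.45}
$\begin{array}{ccccc}
\boxed{20}&\mathbf{13}&7&5&4\\
10&10&8&6&5\\
\boxed{6}&\boxed{6}&\boxed{6}&5&4
\end{array}
\quad\longrightarrow\quad
\begin{array}{ccccc}
\boxed{20}&\boxed{13}&7&5&4\\
\boxed{10}&\boxed{10}&\mathbf{8}&6&5\\
6&6&6&5&4
\end{array}$
\caption{IAO with $\beta=4$ goes from $F=(1,0,3)$ to $F=(2,2,0)$ in three moves. Boxes are tokens and $L(F)$ is in bold. Four tokens cannot cover the five values $20,13,10,10,8$, so latency $8$ is optimal.}
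\label{fig:tokens}
\end{figure}

\subsection{The Iterative Alternating Optimization Algorithm}

Alg.~\ref{alg:iao} is the IAO algorithm of~\cite{tang}, with each search for a partition point abbreviated by $g_i$. The stepsize is $\tau=1$ except in Section~\ref{sec:ds} and Appendix~\ref{app:ds}. Ties are broken arbitrarily. Following the count in~\cite{tang}, an \emph{iteration} is a pass of the loop that transfers resource. One last pass performs only the stopping test.

\begin{algorithm}[t]
\caption{Iterative Alternating Optimization (IAO)~\cite{tang}}
\label{alg:iao}
\begin{algorithmic}[1]
\REQUIRE any allocation $F$; stepsize $\tau$ (by default $1$)
\LOOP
  \STATE $L\leftarrow\max_i g_i(f_i)$
  \STATE call UE $j$ \emph{exhausted} if $f_j<\tau$ or $g_j(f_j-\tau)\ge L$
  \IF{every UE is exhausted}
    \STATE \textbf{return} $F$ and a best partition point for each UE
  \ENDIF
  \STATE donor $j\leftarrow$ a non-exhausted UE with least $g_j(f_j-\tau)$
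  \STATE receiver $i\leftarrow$ a UE with $g_i(f_i)=L$
  \STATE $f_j\leftarrow f_j-\tau$, \ $f_i\leftarrow f_i+\tau$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{property}\label{prop:tokens}
For any allocation $F$, with $L=L(F)$:
\begin{itemize}
\item[(a)] $L$ is the largest uncovered value;
\item[(b)] a UE is exhausted if and only if all its tokens cover values at least $L$;
\item[(c)] an iteration from $F$ moves one token from a value below $L$ to a value equal to $L$.
\end{itemize}
\end{property}

\begin{proof}
Row $i$ is non-increasing, so its largest uncovered value is $g_i(f_i)$, and its smallest covered value, if any, is $g_i(f_i-1)$. This gives (a) and (b). The tokens of the receiver $i$ cover values at least $g_i(f_i)=L$, so $i$ is exhausted and differs from the donor $j$. The transfer therefore moves a token from $(j,f_j-1)$ to $(i,f_i)$, which gives (c).
\end{proof}

\subsection{Optimality Analysis}

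\begin{theorem}\label{thm:optimal}
In the model of Section~\ref{sec:model}, any solution returned by Alg.~\ref{alg:iao} with $\tau=1$ is optimal for $\mathbf P$.
\end{theorem}

\begin{proof}
The returned solution has utility $L$. By (b), its $\beta$ covered cells have values at least $L$, and by (a), so does one uncovered cell. Any feasible $(S',F')$ has only $\beta$ tokens and leaves one of these $\beta+1$ cells uncovered. Hence $U(S',F')\ge L(F')\ge L$ by (a).
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:complexity}
In the model of Section~\ref{sec:model}, Alg.~\ref{alg:iao} with $\tau=1$ stops after at most $\beta$ iterations from any initial allocation, and runs in $O(nk\beta)$ time.
\end{theorem}

\begin{proof}
By (c), an iteration uncovers only a value below $L$, so by (a), $L$ never increases. A token that has moved covers an earlier value of $L$, which is at least the current one, so by (c) it never moves again. As there are $\beta$ tokens, there are at most $\beta$ iterations. Each of the at most $\beta+1$ passes evaluates at most $2n$ table values, at $O(k)$ time each.
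\end{proof}

This completes the proof of the main result.

The pseudo-code in~\cite{tang} marks the exhausted UEs and does not say whether the marks are cleared between passes. Both readings give the same runs. Indeed, tokens arrive only at value $L$ and $L$ never increases, so by (b) an exhausted UE stays exhausted.

Neither proof uses the rule that selects the donor among the non-exhausted UEs, so both theorems hold for any such choice. That rule is needed only for the following refinement, which explains the benefit of a good initial allocation noted in~\cite{tang}.

\begin{ppst}\label{ppst:distance}
Let $F^*$ be the allocation returned by a run of Alg.~\ref{alg:iao} with $\tau=1$. Every iteration of that run lowers $D_m\triangleq\sum_i|f_i-f_i^*|$ by $2$. Thus the number of iterations is half the initial value of $D_m$.
\end{ppst}

\begin{proof}
The proof is given in Appendix~\ref{app:distance}.
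\end{proof}

\subsection{Extension to Decremental Stepsize $\tau$}\label{sec:ds}

Fix an integer $p\ge2$ and let $q=\lfloor\log_p\beta\rfloor$. The algorithm IAO-DS of~\cite{tang} runs Alg.~\ref{alg:iao} in $q+1$ stages, with $\tau=p^q,p^{q-1},\dots,1$. The first stage starts from any allocation, and each later stage starts from the preceding output.

\begin{theorem}\label{thm:ds}
In the model of Section~\ref{sec:model}, the stage of IAO-DS with stepsize $\tau$ has at most $\min\{\beta/\tau,\,n(p-1)\}$ iterations. IAO-DS returns an optimal solution of $\mathbf P$ in time
\[
O\bigl(nk\min\{\beta,\ np(q+1)\}\bigr).
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:ds}.
\end{proof}

The bound $O(nk\beta)$ is~\cite[Theorem~3]{tang}. For $p=2$ the other bound is $O(n^2k\log(2\beta))$, which is consistent with the speedup measured in~\cite{tang}. The principle behind it, that a coarse solution leaves little work at the next scale, is familiar from Hochbaum's proximity-scaling method~\cite{hochbaum}.

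\section{Comparison and Tightness}\label{sec:compare}

\subsection{Benchmarks}

We know of two other routes to the main result.

\textbf{Distance to an Optimal Solution}. In~\cite[Appendix~B]{tang}, optimality is proved by following two UEs through a supposed better solution. The iteration bound rests on two further propositions. One bounds the Manhattan distance to an optimal solution. The other, proved in~\cite[Appendix~C]{tang}, says that this distance falls in every iteration. It needs a second argument by contradiction, a third UE, the strict minimality of the donor, and the claim that all UEs are exhausted at the optimal solution. Our Theorem~\ref{thm:optimal} rests on the same budget constraint as the first argument, but uses it in a single pigeonhole step. The larger saving is in Theorem~\ref{thm:complexity}, which needs neither proposition and none of these four ingredients.

\textbf{M-Convex Steepest Descent}. IAO is a steepest descent for the separable convex function $\Phi(F)=-\sum_i\sum_{h<f_i}g_i(h)$ on the set of allocations. For an M-convex function that has a minimizer, steepest descent takes a number of steps equal to half the Manhattan distance to the nearest minimizer~\cite{shioura},~\cite[Theorem~3.2]{oki}. This route requires the M-convexity of $\Phi$, that general theorem, and a passage from $\Phi$ back to the min-max objective. The token count requires only non-increasing rows.

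\subsection{Tightness}

Take two UEs with one layer each. Let their local latencies be $2$ and $1$, and let an upload take time $3$ for either of them. Offloading never helps, so $g_1\equiv2$, $g_2\equiv1$, and every allocation is optimal. From $F=(0,\beta)$, IAO transfers all $\beta$ units to UE~$1$. The iteration bound of Theorem~\ref{thm:complexity} is therefore attained.

In this run the distance to the optimal allocation $(0,\beta)$ grows at each iteration, and UE~$2$ is not exhausted at that allocation. Hence the reference point in~\cite[Proposition~2]{tang} cannot be an arbitrary optimal solution, or even the one nearest to the start. Proposition~\ref{ppst:distance} shows that the output is always a valid choice.

\section{Conclusion}\label{sec:conclusion}

We have reproved the optimality and the $O(nk\beta)$ complexity of IAO by placing the resource units on a table of latencies. No token moves twice, and when none can move, $\beta+1$ cells certify optimality. These two counts use the latency model only through the monotonicity of each $g_i$, so they remain valid for any other model with that property.

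\appendices

\section{Proof of Proposition~\ref{ppst:distance}}\label{app:distance}

\begin{proof}
Let $\ell$ be the smallest covered value. By Property~\ref{prop:tokens} and the choice of the donor, an iteration uncovers a cell of value $\ell$ and covers a cell of value $L>\ell$. So $\ell$ never decreases. A cell uncovered by an earlier iteration has value at most the current $\ell$, and is therefore never covered again. A cell covered by an iteration stays covered, since no token moves twice.

Each iteration thus switches two cells to their final states. Since $D_m$ is the number of cells covered under exactly one of $F$ and $F^*$, it falls by $2$. At the end of the run it is $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ds}}\label{app:ds}

\begin{proof}
Fix a stage and write $f_i=r_i+\tau m_i$ with integers $m_i\ge0$ and $0\le r_i<\tau$. The remainders $r_i$ and the sum $b=\sum_i m_i\le\beta/\tau$ are constant during the stage. The stage is exactly the unit-step algorithm on $(m_1,\dots,m_n)$, with $b$ tokens and the table
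\[
g_i(r_i+\tau h),\qquad 0\le h\le b.
\]
These values are defined because $r_i+\tau b\le\beta$, and the rows are non-increasing. As in the proof of Theorem~\ref{thm:complexity}, $L$ never increases and each token moves at most once. This gives at most $\beta/\tau$ iterations. Moreover, a token can move only if it starts on a value below $L_0$, the value of $L$ at the start of the stage.

At that moment every UE $i$ satisfies
\[
f_i<p\tau\quad\text{or}\quad g_i(f_i-p\tau)\ge L_0.
\]
In the first stage this holds because $p\tau>\beta$. In a later stage it is the stopping condition of the preceding one. If $f_i<p\tau$, the UE has at most $p-1$ tokens. Otherwise its cells $h\le m_i-p$ have values at least $L_0$, so only its last $p-1$ tokens can move. The stage therefore has at most $n(p-1)$ iterations.

We now sum over the stages, counting one stopping pass for each. Since $\sum_{a=0}^q\beta/p^a\le2\beta$ and $q+1\le2^q\le\beta$, there are at most $3\beta$ passes. Since $n(p-1)+1\le np$, there are also at most $np(q+1)$ passes. Each takes $O(nk)$ time. The last stage has $\tau=1$, so its output is optimal by Theorem~\ref{thm:optimal}.
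\end{proof}

\begin{thebibliography}{99}

\bibitem{neurosurgeon}
Y.~Kang, J.~Hauswald, C.~Gao, A.~Rovinski, T.~Mudge, J.~Mars, and L.~Tang, ``Neurosurgeon: Collaborative intelligence between the cloud and mobile edge,'' in \emph{Proc. ASPLOS}, 2017, pp.~615--629.

\bibitem{tang}
X.~Tang, X.~Chen, L.~Zeng, S.~Yu, and L.~Chen, ``Joint multi-user DNN partitioning and computational resource allocation for collaborative edge intelligence,'' arXiv:2007.09072, 2020.

\bibitem{jacobsen}
S.~Jacobsen, ``On marginal allocation in single constraint min-max problems,'' \emph{Management Science}, vol.~17, no.~11, 1971.

\bibitem{porteus}
E.~L. Porteus and J.~S. Yormark, ``More on min-max allocation,'' \emph{Management Science}, vol.~18, no.~9, 1972.

\bibitem{zeitlin}
Z.~Zeitlin, ``Integer allocation problems of min-max type with quasiconvex separable functions,'' \emph{Operations Research}, vol.~29, no.~1, pp.~207--211, 1981.

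\bibitem{ibaraki}
T.~Ibaraki and N.~Katoh, \emph{Resource Allocation Problems: Algorithmic Approaches}. MIT Press, 1988.

\bibitem{galil}
Z.~Galil and N.~Megiddo, ``A fast selection algorithm and the problem of optimum distribution of effort,'' \emph{Journal of the ACM}, vol.~26, no.~1, pp.~58--64, 1979.

\bibitem{frederickson}
G.~N. Frederickson and D.~B. Johnson, ``The complexity of selection and ranking in $X+Y$ and matrices with sorted columns,'' \emph{Journal of Computer and System Sciences}, vol.~24, no.~2, pp.~197--208, 1982.

\bibitem{cheng}
Z.~Cheng and D.~Eppstein, ``Linear-time algorithms for proportional apportionment,'' in \emph{Proc. ISAAC}, 2014, arXiv:1409.2603.

\bibitem{reitzig}
R.~Reitzig and S.~Wild, ``A practical and worst-case efficient algorithm for divisor methods of apportionment,'' arXiv:1504.06475, 2015.

\bibitem{balinski}
M.~L. Balinski and H.~P. Young, \emph{Fair Representation: Meeting the Ideal of One Man, One Vote}, 2nd~ed. Brookings Institution Press, 2001.

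\bibitem{shioura}
A.~Shioura, ``M-convex function minimization under L1-distance constraint,'' arXiv:1809.03126, 2018.

\bibitem{oki}
T.~Oki and A.~Shioura, ``Steepest descent algorithm for M-convex function minimization using long step length,'' arXiv:2503.01110, 2025.

\bibitem{hochbaum}
D.~S. Hochbaum, ``Lower and upper bounds for the allocation problem and other nonlinear optimization problems,'' \emph{Mathematics of Operations Research}, vol.~19, no.~2, pp.~390--409, 1994.

\end{thebibliography}

\end{document}
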